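# Characterization of Markov Exchangeable Colored Edge Reinforced Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a colored edge reinforced random walk, crossing one edge strengthens all edges of the same color. Fortini and Petrone exhibited two families of colorings for which the walk is Markov exchangeable whatever the initial weights. We find all colorings with this property, on any finite or countable strongly connected graph with finitely many colors at each state. They are obtained by arranging undirected graphs along a tree and synchronizing them through disjoint residue classes. Every such walk, recurrent or not, is a mixture of Markov chains, with a prior that factorizes into Dirichlet laws and mixing measures of ordinary edge reinforced random walks. For any other coloring, Markov exchangeability fails outside an explicit countable union of hyperplanes of weights.

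## 1 Introduction

Reinforcement is a standard way of specifying a prior for a Markov chain through predictions. A recurrent process whose path probabilities depend only on the transition counts is a mixture of Markov chains, by the theorem of Diaconis and Freedman [4]. Reinforcing directed edges leads to independent Dirichlet rows. Reinforcing undirected edges gives the edge reinforced random walk (ERRW) of Coppersmith and Diaconis [3], and a conjugate prior for reversible chains [5].

Fortini and Petrone [6] place both constructions in one scheme, where edges carry colors and colors are reinforced. They reduce Markov exchangeability to an infinite family of identities, to be verified separately for each coloring. They verify it for ERRWs and for partitioned colors, in both cases for all initial weights. Freedom in the weights matters in inference, since the weights express the prior information. In this paper we ask which other colorings allow this freedom, and which priors they produce.

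Earlier characterizations fix in advance the counts on which a prediction may depend. Zabell [13] characterizes Dirichlet rows in this way, and Rolles [11] the ERRW. Here the pattern of shared counts is the unknown. Sariev and Savov [12] determine the exchangeable reinforcement patterns for a single urn, whereas a colored walk involves many overlapping urns. Bacallado [1] and Bacallado, Sabot and Tarrès [2] construct further Markov exchangeable walks with shared reinforcement, under linear constraints on the weights. To our knowledge, no classification of colorings has been given.

Section 2 recalls the model and introduces the structures that answer the question, which we call gear trees. The main result is in Section 3. Markov exchangeability forces the urns containing a given color to take turns periodically. We show that this leaves only one way for colors to interact around a cycle, namely the way they do in an ERRW.

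In Section 4 we obtain the prior. Its factorization extends the decomposition of the ERRW on a tree into independent urns, due to Pemantle [10]. Section 5 gives new examples, and shows that on undirected graphs the two families of [6] are essentially the only ones.

## 2 Overview and preliminary results

### 2.1 Colored edge reinforced random walks

Let $(S,E)$ be a strongly connected directed graph, with $S$ finite or countable and $|S|\ge2$. We call its vertices *states* and its edges *transitions*. Each transition has a color $c(i,j)$, and $C$ is the set of colors used. The *palette* $C(i)$ is the set of colors of the transitions from $i$. We assume that palettes are finite. Different states may have the same palette.

All paths start at a fixed state $x_0$, and a path is *closed* if it ends there. For a given path, $T_{i,j}$ counts the steps from $i$ to $j$, $T_{i,c}$ the steps of color $c$ from $i$, and $T_c$ all the steps of color $c$.

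Colors have weights $\alpha_c>0$ and transitions have weights $\beta_{i,j}>0$, with $\beta_{i,c}=\sum_{j:c(i,j)=c}\beta_{i,j}<\infty$. For a finite set $D$ of colors, $\alpha_D$ and $T_D$ denote sums over $D$. The process $\mathbf X$ of [6] is defined as follows. After a path $\pi$ ending at $i$, it moves along a transition $(i,j)$ of color $c$ with probability

$$
p(j\mid\pi)=\frac{\alpha_c+T_c}{\alpha_{C(i)}+T_{C(i)}}\;\frac{\beta_{i,j}+T_{i,j}}{\beta_{i,c}+T_{i,c}}. \tag{1}
$$

Two paths are *equivalent* if they have the same counts $T_{i,j}$. The process is *Markov exchangeable* if equivalent paths have equal probabilities.

For a palette $U$, let $J_U(\pi)$ be the set of values of $T_U$ just before the steps of $\pi$ that leave a state with palette $U$. Multiplying the factors (1) gives

$$
p(\pi)=\frac{F(\pi)}{\prod_U\prod_{n\in J_U(\pi)}(\alpha_U+n)}, \tag{2}
$$

where $F(\pi)$ is a ratio of rising factorials that depends only on the transition counts.

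We call $\alpha$ *resonant* if there are distinct palettes $U,V$ and $\lambda>0$ such that $T_U=\lambda T_V$ on every closed path and $\alpha_U-\lambda\alpha_V\in\mathbb Q$. Such a $\lambda$ is rational and is determined by $U$ and $V$. Thus resonant weights lie on countably many hyperplanes, and $\alpha$ is non-resonant whenever $1$ and the $\alpha_c$ are rationally independent. If no two palettes have proportional counts on closed paths, there are no resonant weights.

### 2.2 Edge reinforced random walks

Let $H$ be a connected, locally finite undirected graph with edge weights $a_e>0$. We allow several loops at a vertex, but no other parallel edges. For any edge weights $w$, let $w_v$ be their sum over the edges at $v$, each loop counted once. The ERRW chooses an edge at its current vertex with probability proportional to its weight. That weight then increases by $1$, or by $2$ for a loop.

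Merkl and Rolles [9] prove that, for every starting vertex, there are random, strictly positive edge weights $W$ such that the ERRW is a mixture of the Markov chains that choose $e$ at $v$ with probability $W_e/W_v$. Loops are covered by replacing each with a pendant edge. We call the law of $W$ a *mixing measure* of the ERRW.

### 2.3 Gear trees

A *gear tree* on a set $K$ of colors is built from nodes and cells. The *nodes* are finite nonempty subsets of $K$. Every singleton is a node, and each color lies in finitely many nodes. A *cell* is a graph as in Section 2.2, whose vertices and edges are pairwise distinct nodes. We require:

**(G1)** Singletons are not vertices. Every other node is a vertex of exactly one cell, and is the disjoint union of the edges at that vertex.

**(G2)** The bipartite graph joining each cell to its vertices and to its edges is a tree.

A node may be a vertex of one cell and an edge of several others. Removing a cell $H$ splits the tree into *branches*, one for each node of $H$. One node $o$ is chosen as the root. The *entrance* of $H$ is the node of $H$ whose branch contains $o$.

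Each cell has an integer *period* $d_H\ge1$, which is even if $H$ has more than one vertex. The *length* $\ell_{H,e}$ of an edge is $d_H$ for a loop and $d_H/2$ otherwise. Each cell also has a first vertex $v_H$ and integer *delays* $s_{H,e}$:

- If the entrance is a vertex, it is $v_H$, and all delays are zero.
- If the entrance is an edge $e$, then $v_H$ is an end of $e$, $0<s_{H,e}<\ell_{H,e}$, and the other delays are zero.

We omit the subscript $H$ from lengths and delays when the cell is clear. For the edges and vertices of $H$, define the residue classes

$$
B_{H,e}=s_e+\ell_e\mathbb Z,\qquad A_v=\sum_{e\text{ at }v}s_e+\frac{d_H}{2}\mathbf 1_{\{v\ne v_H\}}+d_H\mathbb Z ,
$$

and put $A_{\{c\}}=\mathbb Z$. For a node $p$, let $R_p=A_p\setminus\bigcup_H B_{H,p}$, where $H$ ranges over the cells having $p$ as an edge. The last requirement is:

**(G3)** For each node $p$, the classes $B_{H,p}$ are pairwise disjoint and contained in $A_p$. Moreover, $0\in R_o$.

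The definition of $A_v$ comes from a parity count. If a walk in $H$ from $v_H$ to $u$ crosses each edge $e$ exactly $N_e$ times, then

$$
\sum_{e\text{ at }v}(s_e+\ell_eN_e)\in A_v+\frac{d_H}{2}\mathbf 1_{\{v\neq u\}}. \tag{3}
$$

Given a node $x$ and $c\in x$, the *chain* from $x$ to $c$ is $x=p_0\supset p_1\supset\dots\supset p_m=\{c\}$, where $p_l$ is the edge at the vertex $p_{l-1}$ that contains $c$. Consecutive pairs $(p_{l-1},p_l)$ belong to different cells, so the chain follows the unique path from $x$ to $\{c\}$ in the tree. In particular, if $e$ is an edge of $H$ and $c\in e$, then $\{c\}$ lies in the branch of $e$.

A node $p$ is *active* if $T_p\in R_p$. A sequence of colors is *admissible* if each color belongs to a node that is active for the counts of the preceding colors.

**Proposition 1.** *After any admissible sequence exactly one node is active, and it contains the last color, if there is one.*

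*Attach to each color $c$ of the sequence the chain from the node then active to $c$. For each cell $H$, the pairs (vertex, edge) of $H$ in these chains are the successive steps of a walk in $H$ from $v_H$. Just before each such step, $T_e=s_e+\ell_eN_e$ for every edge $e$ of $H$, where $N_e$ counts the previous crossings of $e$ by that walk.*

The proof is in the Appendix.

We call a coloring of $(S,E)$ *geared* if $C$ can be partitioned into sets, each carrying a gear tree, so that at the end of every path the palette of the current state is an active node. The graph is then free to decide which tree moves next.

## 3 Characterization of Markov exchangeable colorings

**Theorem 1.** *Fix the colored graph, $x_0$ and $\beta$ as in Section 2.1. The following are equivalent:*

*a) $\mathbf X$ is Markov exchangeable for every $\alpha$;*

*b) $\mathbf X$ is Markov exchangeable for one non-resonant $\alpha$;*

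*c) the coloring is geared.*

**Remark 1.** Non-resonance cannot be dropped from b), as Example 4 shows. We do not classify the colorings that are Markov exchangeable only at resonant weights.

**Remark 2.** The theorem also covers schemes in which a transition adds a positive integer to the weight of its own color and nonnegative integers to finitely many others. Subdivide the transition into one step for each unit added, beginning with its own color. The inserted steps have probability one, and subdivision preserves Markov exchangeability in both directions.

The proof rests on four lemmas, in which we assume b).

**Lemma 1.** *For each palette $U$ there is a nonempty periodic set $\Theta_U\subseteq\mathbb Z$ with the following property. A step with color in $U$ leaves a state with palette $U$ if and only if $T_U\in\Theta_U$ just before the step. The least period of $\Theta_U$ divides $T_U(\gamma)$ for every closed path $\gamma$.*

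*Proof.* Let $\pi,\pi'$ be equivalent, and let $\mathcal V$ be the finite set of palettes they visit. Choose closed paths $\gamma_1,\dots,\gamma_r$ whose vectors $(T_U)_{U\in\mathcal V}$ span those of all closed paths. Prefixing $\gamma_1^{N_1}\cdots\gamma_r^{N_r}$ to both paths preserves equivalence. By (2), the product

$$
\prod_{U\in\mathcal V}\ \prod_{n\in J_U(\pi)}\Big(\alpha_U+n+\sum_{l}N_lT_U(\gamma_l)\Big)
$$

is therefore the same polynomial in $N_1,\dots,N_r$ for $\pi$ and for $\pi'$. Its factors are nonconstant. By non-resonance, factors with different $(U,n)$ are not proportional. Unique factorization gives $J_U(\pi)=J_U(\pi')$.

Let $w_U(\pi)$ be the binary word of length $T_U(\pi)$ that indicates $J_U(\pi)$. For closed paths $\gamma,\gamma'$, the paths $\gamma\gamma'$ and $\gamma'\gamma$ are equivalent, so $w_U(\gamma)$ and $w_U(\gamma')$ commute. Nonempty commuting words are powers of the same primitive word [8]. Hence all the $w_U(\gamma)$ are powers of one primitive word $z_U$.

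Every path extends to a closed path, so every $w_U(\pi)$ is a prefix of $z_Uz_U\cdots$. Take for $\Theta_U$ the periodic set indicated by this sequence. It is nonempty because some path leaves a state with palette $U$. ⋄

Call a palette $U$ *ready* if $T_U\in\Theta_U$. The palette of the current state is always ready. The *overlap graph* joins two colors when some palette contains both. From now on, $K$ is one of its connected components.

**Lemma 2.** *At the end of any path, exactly one palette contained in $K$ is ready. After a step of color $c\in K$, this palette contains $c$.*

*Proof.* First, distinct ready palettes $U,V$ are disjoint. Extend the path until it first reaches a state with palette $U$ or $V$, say $U$. By Lemma 1, no color of $U\cup V$ is used meanwhile, so $V$ is still ready. A next step with a color in $U\cap V$ would contradict Lemma 1 for $V$.

Next, along a closed path, count the ready palettes that contain some color of that path. This number is finite, by disjointness. A step of color $c$ affects only the palettes containing $c$. Exactly one of these is ready before the step, and at most one after it. The number thus never increases. It has the same value at both ends by Lemma 1, so it is constant. Since every path extends to a closed one, a palette containing $c$ is ready after any step of color $c$.

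Some palette in $K$ is ready: extend the path until it first reaches a state with palette in $K$, which leaves the counts in $K$ unchanged.

Suppose that two palettes in $K$ can be ready together. Choose a shortest walk $c_1,\dots,c_k$ in the overlap graph such that, after some path, distinct ready palettes $U\ni c_1$ and $V\ni c_k$ exist. Then $k\ge2$, and for any such path $c_2\notin U$ and $c_{k-1}\notin V$. Fix palettes $Y\supseteq\{c_1,c_2\}$ and $Z\supseteq\{c_{k-1},c_k\}$. By disjointness, neither is ready while $U$ and $V$ are.

Define the waiting time of $Y$ as $\min\{n\ge0:T_Y+n\in\Theta_Y\}$, and likewise for $Z$. Among the paths just considered, choose one minimizing the sum of the two waiting times. Extend it until it first reaches a state with palette $U$ or $V$, say $U$, and add a step of color $c_1$. Now $V$ and a palette containing $c_1$ are ready. A positive waiting time cannot increase in a step, and that of $Y$ has decreased. This contradicts minimality. ⋄

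A *configuration* is a vector $T=(T_c)_{c\in K}$ attained at the end of a path, and $U(T)$ is its ready palette. Any color $c\in U(T)$ can be *played*: we extend the path to the next state with palette in $K$ and take a step of color $c$. This adds one to $T_c$ and changes no other count in $K$.

By Lemma 2, $c$ can be played repeatedly. Hence the sets $\Theta_U-T_U$, for $U\ni c$, cover every nonnegative integer exactly once. Their periods are bounded by the length of a closed path using $c$. So only finitely many palettes contain $c$, and

$$
\mathbb Z=\bigsqcup_{U\ni c}(\Theta_U-T_U)\qquad\text{whenever } c\in U(T). \tag{4}
$$

For a nonempty subset $D$ of a palette, put

$$
\Pi_D=\bigcup_{U\supseteq D}(\Theta_U-T_U).
$$

Then $0\in\Pi_D$ if and only if $D\subseteq U(T)$. Playing a color of $D$ translates $\Pi_D$ by $-1$.

**Lemma 3.** *(i) If $D$ meets $U(T)$, then $\Pi_D$ is a residue class, whose modulus $d_D$ does not depend on $T$.*

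*(ii) If palettes $U,V,Y$ have a common color, then one of $U\cap V$ and $U\cap Y$ contains the other.*

*Proof.* (i) Take $c\in D\cap U(T)$. By (4), $\Pi_{\{c\}}=\mathbb Z$ and $\Pi_D=\bigcap_{b\in D}\Pi_{\{b,c\}}$. A nonempty intersection of finitely many residue classes is a residue class, so we may assume $D=\{b,c\}$ with $b\ne c$. After playing $c$ suitably often, we may also assume $0\in\Pi_D$.

Let $n>0$ belong to $\Pi_D$, and play $c$ exactly $n$ times. Before and after, the ready palette contains $b$. By (4), $\Pi_D$ is both times the complement of the union of $\Theta_U-T_U$ over the palettes containing $b$ but not $c$. That union has not moved, so $\Pi_D-n=\Pi_D$. Being periodic, $\Pi_D$ is therefore a subgroup of $\mathbb Z$.

For general $D$, the density of $\Pi_D$ is the sum of the densities of $\Theta_U$ over $U\supseteq D$, which does not depend on $T$.

(ii) Let $c$ be the common color. Suppose $a\in(U\cap Y)\setminus V$ and $b\in(U\cap V)\setminus Y$. Start with $U$ ready, so that $0\in\Pi_{\{b,c\}}$, and play $a$ until $Y$ is ready. Before and after, $\Pi_{\{b,c\}}$ is a class of the same modulus containing the unchanged set $\Theta_V-T_V$. So it still contains $0$. This gives $b\in Y$, a contradiction. ⋄

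We can now define the nodes of $K$: they are the singletons and the nonempty intersections of one or more palettes. Each color lies in finitely many nodes. By Lemma 3(ii), two nodes inside the same palette are nested or disjoint.

Say that $x$ *covers* $p$ if $p$ is a maximal proper subnode of $x$. Every node that is not a singleton is the disjoint union of the nodes it covers. Every palette strictly containing $p$ contains exactly one node covering $p$. Put $\Theta_p=\emptyset$ if $p$ is not a palette. Then (4) gives

$$
\Pi_p=(\Theta_p-T_p)\ \sqcup\bigsqcup_{x\text{ covers }p}\Pi_x\qquad\text{whenever }p\subseteq U(T). \tag{5}
$$

Two nodes $x,y$ covering $p$ are *opposite at $p$* if $d_x=d_y$ and $\Pi_y=\Pi_x+d_x/2$ whenever $p\subseteq U(T)$. In that case $p=x\cap y$. By (5), $x$ has at most one opposite at $p$.

**Lemma 4.** *Let $c_1,\dots,c_k$, $k\geq 3$, be a chordless cycle of the overlap graph that is not contained in a palette. Let $x_j$ be the smallest node containing $c_j$ and $c_{j+1}$, with indices modulo $k$. Then $x_{j-1}$ and $x_j$ are opposite at $x_{j-1}\cap x_j$, for every $j$.*

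The idea is to drive the ready palette around the cycle. Each round exchanges the classes of $x_{j-1}$ and $x_j$, and this is consistent only if they are half a period apart. The details are in the Appendix.

*Proof of Theorem 1.* Clearly a) implies b). Theorem 2 below shows that c) implies a). Assume b). We construct a gear tree on each component $K$, with root $o=U(0)$ and with $R_p=\Theta_p$ for all nodes $p$. Since the current palette is always ready, this proves c).

*Step 1: the cells.* Form a graph on the nodes that are not singletons. Join $x$ and $y$ by an edge labelled $p$ if they are opposite at $p$. Put a loop labelled $p$ at $x$ if $x$ covers $p$ and has no opposite at $p$. The cells are the connected components of this graph.

Identifying edges with their labels, we have (G1). Only loops can be parallel, because an edge joining $x$ and $y$ has label $x\cap y$. The modulus $d_v$ is the same for all vertices of a cell $H$, and we call it $d_H$. It is even if $H$ has more than one vertex.

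*Step 2: the tree.* Let $\mathcal D$ be the undirected graph on all nodes, with an *arc* $\{p,x\}$ when $x$ covers $p$. It is connected because $K$ is connected in the overlap graph. Each arc belongs to exactly one cell: a loop accounts for one arc, and any other edge for two. We add finite sets of arcs modulo $2$. We claim that every cycle of $\mathcal D$ is a sum of closed walks, without loops, inside cells.

For $c\in x$, let $P(c,x)$ be the unique increasing path of arcs from $\{c\}$ to $x$. For $a,b\in x$, put $\sigma(a,b)=P(a,x)+P(b,x)$. This does not depend on $x$, since both paths pass through the smallest node containing $a$ and $b$. Choose a color $\kappa(x)$ in each node $x$. Then

$$
\{p,x\}=\sigma(\kappa(p),\kappa(x))+P(\kappa(p),p)+P(\kappa(x),x).
$$

Around a cycle of $\mathcal D$ the $P$ terms cancel. The cycle is thus the sum of $\sigma$ along a closed walk of the overlap graph, and hence along a collection of chordless cycles. A triangle contained in a palette contributes zero. By Lemma 4, any other chordless cycle contributes the closed walk $x_1,\dots,x_k$ in a cell. This proves the claim.

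Link each cell to a node once for every occurrence of that node in the cell, as a vertex or as an edge. The resulting bipartite multigraph is connected, since $\mathcal D$ is. Suppose it has a cycle, possibly made of two parallel links. In each cell on this cycle, join the two occurrences involved by a path of arcs. The union of these paths has even degree at every node, so it is a sum of cycles of $\mathcal D$. By the claim, it has even degree at every *occurrence* of a node. But its degree is odd at the occurrences we joined. Hence the multigraph is a tree. In particular no node occurs twice in a cell, and (G2) holds.

*Step 3: the delays.* Take an infinite sequence of plays from $T=0$ in which each color of each palette is at some time played from that palette. One exists by strong connectivity. Place a marker at $o$. When $c$ is played, move the marker down the chain from the ready palette to $\{c\}$, increase $T_c$, and move the marker up the chain to the new ready palette. The marker visits every node, and $p\subseteq U(T)$ whenever it is at $p$.

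Fix a cell $H$ and an edge $e$ of $H$. Let $\Pi_{H,e}$ be the union of $\Pi_v$ over the ends $v$ of $e$. It is a class modulo $\ell_e$ when $e\subseteq U(T)$.

The count $T_e$ changes only while the marker is in the branch of $e$. A palette $U$ containing an end $v$ lies in the branch of $v$. If $c\in U$ and $\{c\}$ lies in the branch of $e$, the chain from $U$ to $c$ passes through $e$, so $c\in e$. Therefore $T_e+\Pi_v$ is constant during each stay of the marker in the branch of $e$. The stay ends, at $v$, exactly when a play makes $0\in\Pi_v$.

If the entrance of $H$ is a vertex, call it $v_H$. If it is an edge $e$, let the initial stay in its branch end at $v_H$, with $T_e=s_e$. During that stay $T_e+\Pi_{H,e}=s_e+\ell_e\mathbb Z$. This class does not contain $0$, because $o$ contains no end of $e$, and $s_e$ is its least positive element. So $0<s_e<\ell_e$. Set all other delays to zero.

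Every other stay in the branch of an edge $e$ begins with a descent from an end $v$. At that moment $\Pi_v=d_H\mathbb Z$ and $\Pi_{H,e}=\ell_e\mathbb Z$. The stay therefore increases $T_e$ by $\ell_e$ and finishes at the other end, or at $v$ if $e$ is a loop. These stays trace a walk in $H$ from $v_H$. Whenever the marker is at a vertex $v$ of $H$, that walk is at $v$ and $T_e=s_e+\ell_eN_e$ for all $e$, where $N_e$ counts its crossings of $e$. By (3), $T_v\in A_v$.

We conclude that, whenever the marker is at a node $p$,

$$
T_p+\Pi_p=A_p,\qquad T_p+\Pi_{H,p}=B_{H,p}
$$

for every cell $H$ having $p$ as an edge. Translating (5) by $T_p$ gives $A_p=\Theta_p\sqcup\bigsqcup_HB_{H,p}$. Since $0\in\Theta_o$, this proves (G3) and $R_p=\Theta_p$. ⋄

## 4 The prior distribution

Consider a geared coloring and arbitrary weights. Independently for each cell $H$, draw edge weights $W^H$ from a mixing measure of the ERRW on $H$ that starts at $v_H$ with initial weights

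$$
a_e=\frac{2(\alpha_e+s_e)}{d_H}. \tag{6}
$$

In each gear tree, give the root the value $1$ and proceed outward. At a cell $H$, rescale $W^H$ so that its entrance has the value already assigned, and give the other nodes of $H$ their rescaled weights. By (G2), every node $p$ receives exactly one value $W_p$. Write $W_c=W_{\{c\}}$. By (G1), $W_p=\sum_{c\in p}W_c$.

Finally, let $Q_{i,c}$ be Dirichlet random probabilities with parameters $(\beta_{i,j}:c(i,j)=c)$, independent of each other and of $W$. When there are infinitely many such $j$, we use the Dirichlet process.

**Theorem 2.** *If the coloring is geared then, for all $\alpha$ and $\beta$, the process $\mathbf X$ is a mixture of Markov chains with random transition matrix*

$$
\tilde P_{i,j}=\frac{W_{c(i,j)}}{\sum_{c\in C(i)}W_c}\;Q_{i,c(i,j)}(j),\qquad (i,j)\in E.
$$

*Proof.* Along a path, the colors of each gear tree form an admissible sequence. Consider a step of color $c$ from $i$, and let $p_0,\dots,p_m$ be the chain from $C(i)$ to $c$. The first factor of (1) is

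$$
\prod_{l=1}^m\frac{\alpha_{p_l}+T_{p_l}}{\alpha_{p_{l-1}}+T_{p_{l-1}}}. \tag{7}
$$

Let $H$ be the cell with vertex $p_{l-1}$. By Proposition 1, $\alpha_e+T_e$ equals $\frac{d_H}2(a_e+2N_e)$ for a loop of $H$, and $\frac{d_H}2(a_e+N_e)$ for any other edge. By (G1), the $l$th ratio in (7) is thus the probability that the ERRW on $H$ with weights (6) next crosses $p_l$.

Multiply over the steps of the path and group the ratios by cell. We get a finite product of ERRW path probabilities, one for each cell involved. By Section 2.2 and independence, this is the expectation of the product of all the ratios $W_{p_l}/W_{p_{l-1}}$, which rescaling does not change. For each step, these ratios telescope to $W_c/W_{C(i)}$.

The product of the second factors of (1) is the Dirichlet moment $E\prod_{i,j} Q_{i,c(i,j)}(j)^{T_{i,j}}$. Hence $p(\pi)=E\prod_{i,j}\tilde P_{i,j}^{T_{i,j}}$. ⋄

Recurrence was not used. Thus, at non-resonant weights, Markov exchangeability alone makes a colored walk a mixture of Markov chains.

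For a finite cell the law of $W^H$ is explicit. By the formula of Coppersmith and Diaconis (see [7], and [5] for loops), its density on the simplex $\sum_e w_e=1$ is proportional to

$$
w_{v_H}^{1/2}\;\frac{\prod_e w_e^{(\alpha_e+s_e)/\ell_e-1}}{\prod_v w_v^{(a_v+1)/2}}\;\Big(\sum_\tau\prod_{e\in\tau}w_e\Big)^{1/2},
$$

where $\tau$ ranges over the spanning trees of $H$. For a cell with one vertex, this is a Dirichlet density.

## 5 Geared colorings

Every gear tree arises from a colored graph. Let $M_c$ be twice the product of the periods of the cells having a node that contains $c$. Take as states the vectors $(T_c \bmod M_c)_{c\in K}$ reached by admissible sequences. Each state determines its active node. For each color $c$ of that node, draw a transition of color $c$ that adds one to $T_c$.

By Proposition 1, $c$ can be repeated $M_c$ times, so the graph is strongly connected. Repeating $c$ also activates every node $p\ni c$ with $R_p\neq\emptyset$, which includes the maximal nodes containing $c$. By connectedness of the tree, all colors occur.

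**Example 1.** *The families of Fortini and Petrone.* Colors are partitioned when any two palettes are equal or disjoint. A palette with at least two colors then corresponds to a cell of period $1$, with one vertex and a loop for each color. The ERRW on a simple graph without leaves corresponds to a single cell of period $2$, namely the graph itself.

**Example 2.** *Exact covering systems.* Let the classes $r_j+d_j\mathbb Z$, $j=0,\dots,m$, partition $\mathbb Z$, with $m\ge1$, $r_0=0$ and $0\le r_j<d_j$. Let $M$ be the least common multiple of the $d_j$. Give the directed cycle $\mathbb Z/M\mathbb Z$ the color $b$, and let $x_0=0$. At each state $i\equiv r_j \pmod{d_j}$, attach a directed cycle of length $d_j$ and color $c_j$.

This coloring is geared, with root $\{b,c_0\}$. The $j$th cell has period $d_j$, one vertex $\{b,c_j\}$ and two loops, with delay $r_j$ on $\{b\}$. The color $b$ lies in $m+1$ distinct palettes, whereas a color in Example 1 lies in at most two. By Theorem 2, the probabilities of choosing $c_j$ from $\{b,c_j\}$ are independent, with laws $\mathrm{Beta}(\alpha_{c_j}/d_j,(\alpha_b+r_j)/d_j)$.

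**Example 3.** *Nested walks.* Start with states $x_0,y,z$. Join $x_0$ and $y$ by two directed paths of length two, one in each direction, of color $f$. Join $x_0$ and $z$ in the same way with color $g$. Add states $1,2$ and the transitions

$$
y\to1\to z\ \text{ of color }a,\qquad y\to2\to z\ \text{ of color }b,\qquad 1\rightleftarrows2\ \text{ of color }c.
$$

Add a second copy of these two states and six transitions, with $y$ and $z$ interchanged.

This coloring of eleven states is geared, with root $\{f,g\}$ and two triangular cells. One has period $2$ and edges $\{a\},\{b\},\{c\}$. The other has period $4$ and edges $\{a,b\},\{f\},\{g\}$. Thus a vertex of the first triangle is an edge of the second. Under the prior, the ratios $(W_a:W_b:W_c)$ and $(W_a+W_b:W_f:W_g)$ are independent. They follow the ERRW mixing measures with weights $(\alpha_a,\alpha_b,\alpha_c)$ and $\frac12(\alpha_a+\alpha_b,\alpha_f,\alpha_g)$, respectively.

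Both new examples use one-way transitions. This is unavoidable.

**Corollary 1.** *Suppose that $(i,j)\in E$ implies $(j,i)\in E$. The conditions of Theorem 1 hold if and only if one of the following holds:*

*(i) the colors are partitioned;*

*(ii) for each $(i,j)\in E$, the palettes $C(i)$ and $C(j)$ are distinct and are the only palettes containing $c(i,j)$.*

In case (ii), $(C(X_n))$ is an ERRW on the multigraph whose vertices are the palettes and whose edges are the colors.

*Proof.* Under (i) or (ii), $J_U(\pi)$ is an initial segment of a fixed arithmetic progression, of difference $1$ or $2$ respectively. Its size is determined by the transition counts, so (2) gives Markov exchangeability.

Conversely, assume b). Inserting a round trip $i\to j\to i$ in a closed path increases $T_{C(i)}$ by $1$ or $2$. By Lemma 1, every $\Theta_U$ has least period $1$ or $2$. A palette of period $1$ is always ready, so it is the only palette of its component, by Lemma 2. If all periods are $1$, we get (i).

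Otherwise, all palettes of some component $K$ have period $2$. For $C(i)\subseteq K$ and a neighbor $j$ of $i$, the round trip forces $c(j,i)\in C(i)$. Hence $C(j)\subseteq K$, and $K=C$ by connectivity. By (4), each color lies in exactly two palettes, and playing it from one makes the other ready. This is (ii). ⋄

**Example 4.** *Resonant weights.* Let $S=\mathbb Z/4\mathbb Z$, with transitions $(i,i\pm1)$ and $x_0=0$. Use four colors, giving $(i,j)$ and $(j+2,i+2)$ the same color. This is the $*$-ERRW of [2] with $i^*=i+2$. The four palettes are distinct, and $c(0,1)$ lies in $C(0)$ and $C(3)$. By Corollary 1, the coloring is not geared.

By [2, Proposition 1], the walk is nevertheless Markov exchangeable when $\alpha_{C(2)}=\alpha_{C(0)}+1$ and $\alpha_{C(1)}=\alpha_{C(3)}$. These weights are resonant, because $T_{C(0)}=T_{C(2)}$ on closed paths. Theorem 1 shows that a linear constraint of this kind is necessary for every coloring that is not geared.

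## Appendix: Complements and proofs

### A.1 Complements for Section 2

*Proof of Proposition 1.* We argue by induction on the length of the sequence. For a cell $H$, let $u$ be the current vertex of its walk, and put $\delta_e=s_e+\ell_eN_e-T_e$. We say that:

- $H$ *points to* $u$ if all the $\delta_e$ vanish;
- $H$ *points to* an edge $e$ at $u$ if $0<\delta_e<\ell_e$ and the other $\delta_{e'}$ vanish.

In either case, (3) shows that a vertex $v$ has $T_v\in A_v$ if and only if $H$ points to $v$. Also, an edge $e$ has $T_e\notin B_{H,e}$ if and only if $H$ points to $e$.

The induction hypothesis is that there is a node $x$ such that every cell points *toward* $x$, that is, to the node whose branch contains $x$. By the two equivalences above, a node is then active if and only if all cells in which it occurs point to it. So $x$ is the only active node. Initially every cell points to its entrance, and the hypothesis holds with $x=o$.

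Let the next color be $c\in x$. A cell has at most one edge $e$ containing $c$, since $\{c\}$ lies in the branch of any such edge. There are three kinds of cells.

1. The chain from $x$ to $c$ passes through $H$, from a vertex $v$ to $e$. Then $H$ points to $v$, so its walk is at $v$ and all the $\delta_{e'}$ vanish, as the proposition asserts. The walk crosses $e$, and $\delta_e$ becomes $\ell_e-1$.
2. The chain avoids $H$, but $H$ has an edge $e\ni c$. Then $x$ lies in the branch of $e$, so $H$ points to $e$, and $\delta_e$ decreases by one.
3. No edge of $H$ contains $c$. Then nothing changes in $H$, and it points toward $\{c\}$.

After the update, a cell of the first two kinds points either to $e$, hence toward $\{c\}$, or to an end of $e$. In the latter case call it *raised*.

A raised cell has $T_e\in B_{H,e}$. By (G3), no other cell with edge $e$ is raised, and $T_e\in A_e$. So either $e=\{c\}$, or the cell having $e$ as a vertex points to $e$ and is itself raised. The raised cells therefore form one increasing path in the tree, starting at $\{c\}$. This path is finite, since $c$ lies in finitely many nodes. All cells now point toward its last node, which contains $c$. ⋄

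### A.2 Complements for Section 3

*Proof of Lemma 4.* No palette contains three colors of the cycle, or two nonconsecutive ones. Write $\Pi^j=\Pi_{x_j}$ and $d_j=d_{x_j}$. Among the colors of the cycle, only $c_j$ and $c_{j+1}$ affect $\Pi^j$.

Start from any configuration with $x_0\subseteq U(T)$; in this proof $x_0$ denotes the node $x_k$. At stage $j=1,2,\dots$, play $c_j$ until the ready palette contains $x_j$. Let $g_j$ be the number of plays needed. Call the configuration at the end of stage $j$ *old*, and the one at the beginning of stage $j+k$ *new*. By Lemma 3(i),

$$
\begin{aligned}
\text{old:}&\quad \Pi^{j-1}=-g_j+d_{j-1}\mathbb Z, &&\Pi^j=d_j\mathbb Z,\\
\text{new:}&\quad \Pi^{j-1}=d_{j-1}\mathbb Z, &&\Pi^j=-g_{j+1}+d_j\mathbb Z=g_{j+k}+d_j\mathbb Z .
\end{aligned}
$$

In both configurations the ready palette contains $c_j$. The palettes that contain $c_j$ and no other color of the cycle have the same counts in both. By (4), the disjoint union $\Pi^{j-1}\sqcup\Pi^j$ is therefore the same in both.

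Disjointness of the old classes gives $d_{j-1}\nmid g_j$. So the new $\Pi^{j-1}$ misses the old $\Pi^{j-1}$, and lies in the old $\Pi^j$. Thus $d_j\mid d_{j-1}$ for every $j$, and all the $d_j$ equal some $d$. The two classes have then been exchanged, which gives

$$
g_j\equiv g_{j+1}\equiv-g_{j+k}\pmod d\qquad\text{for all }j\geq 1.
$$

Since $g_j\not\equiv0$, it follows that $d$ is even and $g_j\equiv d/2$. In particular, $\Pi^1=\Pi^0+d/2$ in the starting configuration. Any configuration with $c_1\in U(T)$ can be brought to such a starting configuration by playing $c_1$, which translates both classes equally. So the relation holds whenever $c_1\in U(T)$.

It remains to show that $x_0$ and $x_1$ cover their intersection. Let $p$ be the node covered by $x_1$ that contains $c_1$. We claim that $p\subseteq x_0$. This is clear if $p=\{c_1\}$. Otherwise $p$ is an intersection of palettes, and one of them, $V$, does not contain $x_1$. There are two cases.

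- If $V\supseteq x_0$, then $p$ and $x_0$ are nested. As $x_0\not\subseteq x_1$, we get $p\subseteq x_0$.
- If $V\not\supseteq x_0$, then $c_1$ is the only color of the cycle in $V$. Compare the old and new configurations for $j=1$. The class $\Pi_p$ contains the unchanged set $\Theta_V-T_V$, so it is the same in both. It contains the new $\Pi^1$, which is the old $\Pi^0$. By (4) in the old configuration, every palette containing $x_0$ contains $p$. Hence $p\subseteq x_0$.

Thus $p\subseteq x_0\cap x_1\subsetneq x_1$, and $p=x_0\cap x_1$ by maximality. Reversing the cycle shows that $x_0$ also covers $p$. So $x_0$ and $x_1$ are opposite at $p$, and rotating the indices completes the proof. ⋄
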